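# How far perfect matching polytopes can be from box-integrality

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper measures the failure of box-total dual integrality in perfect matching polytopes. When such a polytope is box-totally dual integral, every point of an integer dilation is within distance 1, in the maximum norm, of an integer point of that dilation.

We construct planar bricks of treewidth three, with $n$ vertices for infinitely many $n$, in which this distance is at least $(\log_2 n-1)/8$. The order $\log n$ is optimal for simple graphs of bounded treewidth. These polytopes have the integer decomposition property, and in their affine hulls the distance is less than 2.

As a consequence, for all $k\ge2$ and $t\ge1$, some graph has a fractional packing of $k$ perfect matchings although any $t$ of its perfect matchings share an edge. We deduce that the worst-case congestion needed to round a fractional packing of perfect matchings in a graph with at most $m$ edges is $(1+o(1))\ln m/\ln\ln m$.

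**Keywords** Perfect matching polytope · Box-totally dual integral polyhedron · Integer decomposition property · Discrepancy.

## 1 Introduction

This paper asks whether the known results on box-totally dual integral perfect matching polytopes extend to larger classes of graphs once a bounded additive error is allowed.

A rational system is *box-totally dual integral (box-TDI)* if it is totally dual integral after the addition of any rational bounds on the variables. A polyhedron is *box-TDI* if such a system describes it; see [8] for a survey. A polytope $P$ has the *integer decomposition property* if, for every positive integer $k$, each integer point of $kP$ is a sum of $k$ integer points of $P$.

Let $P(G)$ be the perfect matching polytope of a graph $G=(V,E)$. We define the *rounding error* of $G$ by
$$\rho(G)=\sup_{k\in\mathbb Z_{>0}}\ \sup_{x\in kP(G)}\ \min\{\|x-z\|_\infty : z\in kP(G)\cap\mathbb Z^E\}.$$
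If $P(G)$ is box-TDI, then $\rho(G)\le1$ by a theorem of Chervet, Grappe, and Robert [2].

Grappe, Lacroix, and Pisanu [6] proved that $P(G)$ is box-TDI exactly when its affine hull is. They also showed that the box-TDIness of a bicritical graph is decided by its bricks, and that it implies the integer decomposition property for every matching covered graph. The prism shows that the last implication cannot be reversed. Their results leave open whether the integer decomposition property, a well-behaved affine hull, or well-behaved bricks at least force $\rho$ to be bounded.

The question is closely tied to packing. We say that $G$ *fractionally packs $k$ perfect matchings* if $P(G)$ has a point whose coordinates are all at most $1/k$. If $P(G)$ is moreover box-TDI, then $G$ has $k$ disjoint perfect matchings. At the other extreme, $G$ is *$t$-wise intersecting* if any $t$ of its perfect matchings, not necessarily distinct, share an edge.

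The closest earlier examples are $r$-graphs, that is, $r$-regular graphs with $\frac1r\mathbf 1\in P(G)$. The Petersen graph is a 2-wise intersecting 3-graph, and Rizzi [17] built 2-wise intersecting $r$-graphs for every $r\ge4$. Highly edge-connected $r$-graphs with few disjoint perfect matchings are given in [11]. A 3-wise intersecting $r$-graph with $r\geq 3$ would refute the generalized Berge–Fulkerson conjecture [18], and for $r=3$ the Fan–Raspaud conjecture [5]. On the polyhedral side, Cunningham and Green-Krótki [3] found facets with large coefficients for the dominant of $P(G)$, but large coefficients alone do not bound $\rho$ from below. We know of no earlier family with unbounded $\rho$, and of no earlier 3-wise intersecting graphs with arbitrarily large fractional packings.

**Contributions.** We prove three lower bounds. First, we construct planar bricks of treewidth three with $\rho\ge(\log_2n-1)/8$, where $n$ is the number of vertices. Their polytopes have the integer decomposition property, and their affine hulls can be rounded with error less than 2. Thus neither property bounds $\rho$. We also prove $\rho=O(\log n)$ for simple graphs of bounded treewidth.

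Second, we consider simple $t$-wise intersecting graphs that fractionally pack $k$ perfect matchings. They exist for all $k\ge2$ and $t\ge1$, and their minimum order lies between $2k^{t-1}$ and $24k^2(\mathrm ek)^t$, where $\mathrm e$ is Euler's number. It follows that independent sampling rounds fractional packings with asymptotically optimal worst-case congestion, including the leading constant. The points that we use are not constant vectors, so the two conjectures above are unaffected.

Third, we construct planar bicritical graphs with $\rho=\Omega(\log n/\log\log n)$ whose bricks all satisfy $\rho\le3/2$. Each of these bricks is one edge deletion away from the odd cycle condition that characterizes box-TDIness in [6].

The two trees behind our constructions come from discrepancy theory: they underlie set systems of Pálvölgyi [15] and of Hoffman, both discussed in [12]. What is new is their realization by graphs in which *every* perfect matching obeys the required constraints.

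**Outline.** Section 2 collects the results that we use. Section 3 constructs the bricks and bounds their rounding error. Section 4 treats packing and covering, and Section 5 treats bicritical graphs. Section 6 proves the integer decomposition property for the bricks of Section 3.

## 2 Preliminaries

Graphs are loopless and have a perfect matching. We write $\chi^M$ for the incidence vector of $M$, and $x(F)=\sum_{e\in F}x_e$; for a single edge we also write $x(e)$. The set of edges with exactly one end in $X$ is $\delta(X)$. Every $x\in kP(G)$ is nonnegative and satisfies $x(\delta(v))=k$ for each vertex $v$, and $x(\delta(X))\ge k$ for each vertex set $X$ of odd size.

### 2.1 Box-total dual integrality.

**Theorem 1 (Chervet et al. [2])** An integer polyhedron $P$ is box-TDI if and only if $kP\cap\{x:\ell\le x\le u\}$ is an integer polyhedron for all positive integers $k$ and all integer vectors $\ell,u$.

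Taking $\ell=\lfloor x\rfloor$ and $u=\lceil x\rceil$ gives $\rho(G)\le1$ whenever $P(G)$ is box-TDI, and in particular for bipartite graphs.

### 2.2 Bricks and bicritical graphs.

We follow [10] for tight cut decompositions and bricks. The bricks of a graph are considered up to parallel edges. A connected graph is *matching covered* if each edge lies in a perfect matching. A graph is *bicritical* if deleting any two vertices leaves a graph with a perfect matching. It is *odd intercyclic* if any two of its odd cycles share a vertex.

**Theorem 2 (Edmonds et al. [4])** The bricks are the 3-connected bicritical graphs. If $G$ is a brick, then $\operatorname{aff}(P(G))=\{x: x(\delta(v))=1\text{ for all }v\in V\}$.

**Theorem 3 (Grappe et al. [6])** Let $G$ be a matching covered graph.

1. $P(G)$ is box-TDI if and only if its affine hull is. In that case, it has the integer decomposition property.
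2. If $G$ is bicritical, then $P(G)$ is box-TDI if and only if every brick of $G$ is odd intercyclic.
3. $P(G)$ has the integer decomposition property if and only if $P(B)$ has it for every brick $B$ of $G$.

Only Statement 3 enters the proofs of our lower bounds.

### 2.3 Tree decompositions.

**Theorem 4 (Bodlaender and Hagerup [1])** For fixed $w$, every $n$-vertex graph of treewidth at most $w$ has a rooted tree decomposition of width at most $3w+2$ and depth $O(\log n)$ in which every node has at most two children.

## 3 How large can the rounding error be?

### 3.1 A family of planar bricks.

Fix positive integers $s$ and $t$. A binary word is *inner* if it has fewer than $s$ zeros and at most $t$ ones. Let $T$ consist of the inner words and their extensions by one letter. This is a rooted tree: its root is the empty word $\varepsilon$, and each inner word $v$ has the two children $v0$ and $v1$.

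A leaf has either $s$ zeros or $t+1$ ones. The leaves with $s$ zeros are called *targets*. All words of $T$ have length at most $s+t$. Each leaf extends uniquely to a word with $s$ zeros and $t+1$ ones, and each such word extends exactly one leaf. Hence the number of leaves is
$$L=\binom{s+t+1}{s}.$$

The graph $G_{s,t}$ has vertex set $T\cup\{o\}$, where $o$ is a new vertex. Define $a,b:T\to T\cup\{o\}$ by $a(\varepsilon)=b(\varepsilon)=o$ and
$$a(v0)=a(v),\qquad b(v0)=v,\qquad a(v1)=v,\qquad b(v1)=b(v).$$
The edges of $G_{s,t}$ are:

- the edge $\{o,\varepsilon\}$;
- $\sigma_v=\{v0,v1\}$ and $c_v=\{a(v),v1\}$, for each inner word $v$;
- $u_v=\{a(v),v\}$ and $r_v=\{v,b(v)\}$, for each leaf $v$.

There are $2L$ vertices and $4L-1$ edges. The graph is simple, because $a(v)\ne b(v)$ for $v\neq\varepsilon$ and the word $1$ is inner.

**Lemma 5** The graph $G_{s,t}$ is a planar brick of treewidth three.

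*Proof* Start with a plane $K_4$ on $\{o,\varepsilon,0,1\}$, and process the inner words $v\ne\varepsilon$ by increasing length. When $v$ is processed, $\{a(v),v,b(v)\}$ bounds a face. Insert $v1$ in this face and join it to the three corners. Then insert $v0$ in the same way in the face $\{a(v),v,v1\}$. This creates the faces required for $v0$ and $v1$. The result is a planar 3-tree containing $G_{s,t}$. Thus $G_{s,t}$ is planar and has treewidth at most three.

Without the edges $c_v$, the graph arises from the same $K_4$ by successively replacing each inner $v\ne\varepsilon$ with a triangle $\{v,v0,v1\}$. Here $v$ keeps the edge to its sibling, $v0$ takes the edge to $a(v)$, and $v1$ takes the edge to $b(v)$. This operation preserves being cubic and 3-connected.

It also preserves bicriticality. Let $H$ be the graph before the operation, and delete two vertices $p,q$ after it.

- If neither is in the triangle, extend a perfect matching of $H-p-q$ by a triangle edge.
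- If only $p$ is in the triangle, extend one of $H-v-q$ by a triangle edge.
- If both are, match the third triangle vertex to its outside neighbor $y$, and add a perfect matching of $H-v-y$.

Adding the edges $c_v$ preserves 3-connectivity and bicriticality. So $G_{s,t}$ is a brick by Theorem 2, and its treewidth is at least three. □

Let $X_v$ be the set of words of $T$ having $v$ as a prefix. Its size is odd. To describe $\delta(X_v)$, set $U_v=\{u_v\}$ for each leaf $v$, set $F_\varepsilon=\{\{o,\varepsilon\}\}$, and for each inner $v$ define
$$r_v=r_{v1},\qquad U_v=U_{v0}\cup\{c_v\},\qquad F_{v0}=\{\sigma_v\},\qquad F_{v1}=\{\sigma_v,c_v\}.$$
For $w\in X_v$, the vertex $a(w)$ is outside $X_v$ exactly when $w=v0^i$ for some $i\geq0$, and then $a(w)=a(v)$. Likewise, $b(w)$ is outside $X_v$ exactly when $w=v1^i$, and then $b(w)=b(v)$. This gives the disjoint unions
$$\delta(X_v)=F_v\cup U_v\cup\{r_v\}\quad\text{for all }v\in T,\tag{1}$$
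$$\delta(v)=F_v\cup\{r_{v0}\}\cup U_{v1}\quad\text{for all inner }v.\tag{2}$$
Moreover, $F_v\subseteq\delta(v)$, $U_v\subseteq\delta(a(v))$, and $\delta(o)=\delta(X_\varepsilon)$.

### 3.2 The lower bound.

We first exhibit perfect matchings that use the edge $r_v$ of each target often.

**Lemma 6** The graph $G_{s,t}$ has perfect matchings $M_1,\dots,M_{s+t}$ avoiding $r_\varepsilon$ such that, for each target $v$, exactly $s$ of them contain $r_v$.

*Proof* Fix $j\in\{1,\dots,s+t\}$. Give a word $v$ type $\mathsf U$ if its length $|v|$ is less than $j$. Otherwise, give it type $\mathsf F$ if its $j$-th letter is 1, and type $\mathsf R$ if that letter is 0. Let $M_j$ consist of

- the edges $\sigma_v$ with $v$ inner of type $\mathsf F$;
- the edges $c_v$ with $v$ inner of length $j-1$;
- the edges $u_v$ with $v$ a leaf of type $\mathsf U$;
- the edges $r_v$ with $v$ a leaf of type $\mathsf R$.

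By the definitions, $|M_j\cap F_v|$, $|M_j\cap U_v|$, and $|M_j\cap\{r_v\}|$ are the indicators that $v$ has type $\mathsf F$, $\mathsf U$, and $\mathsf R$, respectively. By (1), the vertex $o$ and every leaf are covered exactly once.

For inner $v$, exactly one of the following holds: $v$ has type $\mathsf F$, $v0$ has type $\mathsf R$, or $v1$ has type $\mathsf U$. By (2), $v$ is covered exactly once. Thus $M_j$ is a perfect matching.

The root has type $\mathsf U$ for every $j$. A target has type $\mathsf R$ exactly when $j$ is the position of one of its $s$ zeros. □

In contrast, any $t$ perfect matchings that avoid $r_\varepsilon$ all avoid one of these edges. The next lemma proves this for arbitrary integer points.

**Lemma 7** For every integer point $z$ of $tP(G_{s,t})$, some target $v$ satisfies $z(r_v)\le z(r_\varepsilon)$.

*Proof* Put $\varphi(v)=z(U_v)+z(r_v)\geq 0$. Then $\varphi(\varepsilon)\le z(\delta(o))=t$. For inner $v$, we have $z(\delta(X_v))\ge t=z(\delta(v))$. By (1) and (2), this reads
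$$z(r_{v0})+z(U_{v1})\le\varphi(v).\tag{3}$$

Walk down $T$ from the root according to the following rule.

- If $z(r_{v0})\le z(r_v)$, move from $v$ to $v0$. Since $U_{v0}\subseteq U_v$, we have $\varphi(v0)\le\varphi(v)$.
- Otherwise, move to $v1$. By integrality, $z(r_{v1})=z(r_v)\le z(r_{v0})-1$. Hence (3) gives $\varphi(v1)\le\varphi(v)-1$.

The second case occurs at most $t$ times. The walk therefore ends at a leaf with at most $t$ ones, which is a target. The value $z(r_v)$ never increases along the walk. □

**Theorem 8** For every $t\geq1$, the brick $G_{t,t}$ satisfies $\rho(G_{t,t})\ge t/4\ge(\log_2n-1)/8$, where $n$ is its number of vertices.

*Proof* Let $x=\frac12\sum_{j=1}^{2t}\chi^{M_j}\in tP(G_{t,t})$. By Lemma 6, $x(r_v)-x(r_\varepsilon)=t/2$ for every target $v$. By Lemma 7, each integer point $z$ of $tP(G_{t,t})$ has $z(r_v)-z(r_\varepsilon)\le0$ for some target $v$. Thus $\|x-z\|_\infty\ge t/4$. Finally, $n=2\binom{2t+1}{t}\le2^{2t+1}$. □

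Treewidth three is the smallest possible. A nonbipartite matching covered graph contains a subdivision of $K_4$ or of the prism [9], so it has treewidth at least three. In a graph of treewidth two, the edges lying in perfect matchings therefore form a bipartite graph, and $\rho\le1$.

### 3.3 The affine hull.

The obstruction in Theorem 8 cannot be seen in the affine hull, as the following standard Euler tour argument shows. Thus the equivalence in Statement 1 of Theorem 3 has no analogue for bounded rounding error.

**Lemma 9** Let $G=(V,E)$ be a brick and $k$ a positive integer. Every $x\in\operatorname{aff}(kP(G))$ is at distance less than 2 from an integer point of $\operatorname{aff}(kP(G))$.

*Proof* By Theorem 2, the affine hull is given by the degree equations. Let $y$ be a vertex of its intersection with the box $[\lfloor x\rfloor,\lceil x\rceil]$. The fractional edges of $y$ index independent columns of the incidence matrix, and no vertex meets exactly one of them. They thus form vertex-disjoint odd cycles, on which $y$ takes values in $\frac12+\mathbb Z$. Their number is even, since $y(E)=k|V|/2$ is an integer.

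Double all the other edges of $G$. The resulting graph is connected and Eulerian, and has an even number of edges. Add $+\frac12$ and $-\frac12$ alternately to $y$ along an Euler tour. This preserves the degree equations and yields an integer point $z$ with $\|z-y\|_\infty\le1$. Since $\|y-x\|_\infty<1$, the result follows. □

### 3.4 The case of bounded treewidth.

**Theorem 10** For fixed $w$, every simple $n$-vertex graph $G$ of treewidth at most $w$ satisfies $\rho(G)=O(\log n)$.

*Proof* Take the decomposition of Theorem 4, and let $d$ be its depth. Assign each edge to one node whose bag contains both its ends.

The *state* of a perfect matching $M$ at a node $i$ is the set of vertices of the bag of $i$ covered by the edges of $M$ assigned to the subtree of $i$. Its *configuration* at $i$ records its states at $i$ and at the children of $i$, and its edges assigned to $i$. Each node has at most $K$ configurations, where $K$ depends only on $w$.

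Suppose that $M$ and $M'$ have the same state at $i$. Replace the edges of $M$ assigned to the subtree of $i$ by those of $M'$. This gives a perfect matching with the configurations of $M'$ in that subtree and those of $M$ elsewhere. Applying this exchange from the root down shows that any choice of one configuration per node, agreeing on shared states, comes from a perfect matching.

Let $x=\sum_M\lambda_M\chi^M$, with $\lambda\ge\mathbf0$ and $\sum_M\lambda_M=k$. Denote by $\mu_i(S)$ and $\mu_i(C)$ the total weights of the matchings with state $S$ and configuration $C$ at $i$. From the root down, we define nonnegative integer counts $\nu_i$ of total $k$ that vanish wherever $\mu_i$ does. The root has a single state, and its count is $k$.

Assume that the state counts at $i$ are defined and satisfy $\sum_S|\nu_i(S)-\mu_i(S)|\le\eta$. For each $S$ with $\mu_i(S)>0$, consider the numbers $\nu_i(S)\mu_i(C)/\mu_i(S)$, where $C$ ranges over the configurations with state $S$ at $i$. Round them up or down to integers $\nu_i(C)$ with the same sum. Then
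$$\sum_C|\nu_i(C)-\mu_i(C)|\le\eta+K.$$
Summing over configurations defines the state counts at each child, with error at most $\eta+K$.

Now distribute the configurations among $k$ indices, from the root down, respecting the counts and the shared states. This gives $k$ perfect matchings. The membership of an edge is determined by a single configuration, so their sum is within $K(d+1)$ of $x$. □

## 4 Packing and covering with perfect matchings

In this section, $k\ge2$ and $t\ge1$ are integers, and $s=(k-1)t$. The number of leaves of $T$ is then
$$L=\binom{kt+1}{t+1}\le k\binom{kt}{t}\le k(\mathrm ek)^t.$$

**Corollary 11** There are a simple planar graph $G$ with at most $2k(\mathrm ek)^t$ vertices and a point $x\in P(G)$ such that no $t$ perfect matchings cover all the edges $e$ with $x_e\ge1-1/k$.

*Proof* Let $G=G_{s,t}-r_\varepsilon$, and let $x$ be the average of $\chi^{M_1},\dots,\chi^{M_{kt}}$. Each target $v$ has $x(r_v)=1-1/k$. Apply Lemma 7 to the sum of any $t$ perfect matchings of $G$. □

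For fixed $k$, covering these edges thus requires $\Omega(\log n)$ perfect matchings. This order is optimal. Indeed, at most $n$ edges have value at least $1/2$, and $t$ independent random perfect matchings with expectation $x$ all miss a given one with probability at most $2^{-t}$. Logarithmic covers of bridgeless cubic graphs are similarly derived from $\frac13\mathbf1\in P(G)$ [7, 13]. By Corollary 11, a constant lower bound on the coordinates to be covered cannot by itself give smaller covers.

**Theorem 12** There is a simple $t$-wise intersecting graph with at most $24k^2(\mathrm ek)^t$ vertices that fractionally packs $k$ perfect matchings. If parallel edges are allowed, there is a planar one with at most $4k(\mathrm ek)^t$ vertices. Every graph with these two matching properties has at least $2k^{t-1}$ vertices.

*Proof* In $G_{s,t}-r_\varepsilon$, replace the edge $r_v$ of each target $v$ by a path of length three, with middle edge $m_v$. The perfect matchings before and after this operation correspond bijectively, and $m_v$ is used exactly when $r_v$ was not. By Lemma 7, any $t$ perfect matchings share some edge $m_v$. By Lemma 6, the polytope has a point with value $1/k$ on every $m_v$.

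Replace each edge other than the $m_v$ by $k$ parallel copies, and split its value evenly among them. This gives a planar $t$-wise intersecting graph $H$ and a point $y\in P(H)$ with $y\le\frac1k\mathbf1$. The graph $H$ has at most $4L$ vertices, at most $6kL$ edges, and minimum degree at least $k+1$.

To obtain a simple graph $H'$, we use Meredith's operation [14]. Replace each vertex of degree $d$ by a copy of $K_{d,d-1}$, attaching the $d$ old edges to distinct vertices of the larger side. A perfect matching of $H'$ contains exactly one old edge at each copy, so it restricts to a perfect matching of $H$. Hence $H'$ is $t$-wise intersecting.

Take a random perfect matching of $H$ with expectation $y$, and complete it uniformly at random in each copy. A new edge incident with the end of an old edge $e$ is used with probability $(1-y_e)/(d-1)\le1/k$. Thus $H'$ fractionally packs $k$ perfect matchings. It has at most $4|E(H)|\le24kL$ vertices.

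For the last assertion, let $G$ be such a graph on $n$ vertices, and let $x\in P(G)$ satisfy $x\le\frac1k\mathbf1$. Sample $t$ independent perfect matchings with expectation $x$. They always share an edge, so the expected number of shared edges satisfies
$$1\le\sum_e x_e^t\le k^{1-t}\,n/2.\qquad\square$$

Let $\gamma(m)$ be the least integer with the following property: for every $k$, each simple graph with at most $m$ edges that fractionally packs $k$ perfect matchings has $k$ perfect matchings, repetitions allowed, using no edge more than $\gamma(m)$ times.

**Corollary 13** $\gamma(m)=(1+o(1))\ln m/\ln\ln m$.

*Proof* The upper bound is randomized rounding [16]. A given edge lies in at least $c$ of $k$ independent samples with probability at most $\binom kck^{-c}\le1/c!$. Hence $\gamma(m)<c$ whenever $c!>m$.

For the lower bound, take $t=k$ in the proof of Theorem 12. By (1) and (2), the degrees of $G_{s,t}$ are at most $s+4$, so those of $H$ are at most $k(s+4)$. Therefore
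$$|E(H')|\le\sum_{v\in V(H)}\deg_H(v)^2\le12k^3(k^2+4)(\mathrm ek)^k=\exp\big((1+o(1))\,k\ln k\big).$$
Any $k$ perfect matchings of $H'$ share an edge, so $\gamma(m)\ge k$ for all $m\ge|E(H')|$. □

## 5 Bicritical graphs

By Statement 2 of Theorem 3, a bicritical graph whose bricks are odd intercyclic has $\rho\le1$. We show that one extra edge per brick is enough to make $\rho$ unbounded.

For $N\ge2$, the *truncated biwheel* $B_N$ consists of a path $p_1q_1p_2q_2\cdots p_Nq_N$, a vertex $h$ adjacent to $p_1$ and to every $q_i$, and a vertex $h'$ adjacent to $q_N$ and to every $p_i$. It is a planar brick [10], and $B_2$ is the prism. Write $f=hp_1$, $f'=h'q_N$, and $e_i=p_iq_i$.

The graph $B_N-\{f,f'\}$ is bipartite, with color classes $\{h,p_1,\dots,p_N\}$ and $\{h',q_1,\dots,q_N\}$. Hence $B_N-f'$ is odd intercyclic, and a perfect matching of $B_N$ contains both or neither of $f,f'$. We use three facts.

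- (a) Exactly one perfect matching contains $f$, namely $M^0=\{f,f'\}\cup\{q_ip_{i+1}:i<N\}$. It contains no $e_i$.
- (b) No perfect matching contains every $e_i$, since $h$ and $h'$ are nonadjacent.
- (c) For $1\le j\le N$, the set $M^j=\{hq_j,h'p_j\}\cup\{e_i:i\ne j\}$ is a perfect matching.

**Lemma 14** The polytope $P(B_N)$ has the integer decomposition property, and $\rho(B_N)\le3/2$.

*Proof* Every $x\in kP(B_N)$ can be written $\alpha\chi^{M^0}+(k-\alpha)y$, where $\alpha=x_f$ and $y\in P(B_N-\{f,f'\})$. If $x$ is integer, so are $\alpha$ and $(k-\alpha)y$. The latter is a sum of $k-\alpha$ perfect matchings by Kőnig's edge-coloring theorem.

In general, replacing $\alpha$ by a nearest integer moves $x$ by at most $1/2$. The bipartite part can then be rounded with error at most 1. □

**Theorem 15** For every $t\ge1$, there is a planar bicritical graph $H$ on $n\le4(2t)^t$ vertices whose bricks are all copies of $B_{2t}$ and which satisfies $\rho(H)\ge t/2$. In particular, $\rho(H)=\Omega(\log n/\log\log n)$.

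*Proof* Let $N=2t$. Take a copy $B^w$ of $B_N$ for each word $w$ over $\{1,\dots,N\}$ of length less than $t$. Denote its edges $f$ and $e_i$ by $f^w$ and $e^{wi}$. For each such nonempty $w$, identify $f^w$ with $e^w$, together with their ends. The resulting graph $H$ is planar and has $2+2N(1+N+\dots+N^{t-1})\le4N^t$ vertices.

Gluing two bicritical graphs $G_1,G_2$ along an edge $yy'$ preserves bicriticality. Indeed, if the deleted vertices $p,q$ both lie in, say, $G_1$, combine perfect matchings of $G_1-p-q$ and $G_2-y-y'$. Otherwise, with $p$ in $G_1$ and $q$ in $G_2$, combine those of $G_1-p-y$ and $G_2-q-y'$. The cut $\delta(V(G_2)\setminus\{y'\})$ is tight, and its contractions are $G_1$ and $G_2$ up to parallel edges. Thus $H$ is bicritical and its bricks are the $B^w$. By Lemma 14 and Theorem 3, $P(H)$ has the integer decomposition property.

*Step 1: every integer point of $tP(H)$ vanishes on some $e^w$ with $|w|=t$.* For $0<|w|<t$, let $D_w$ consist of the vertices of $B^w$ and of its descendant copies, except the ends of $e^w$. This set has even size, and its only outside neighbors are those two ends. So a perfect matching $M$ matches both or neither of them into $D_w$. In the first case, we say that $M$ *enters* $w$. We say that $M$ *uses* $e^w$ if it contains $e^w$ or enters $w$.

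The matching $M$ induces a perfect matching of each $B^w$. It consists of the edges of $M$ in $B^w-f^w$, the edges $e^{wi}$ such that $M$ enters $wi$, and possibly $f^w$. For nonempty $w$, the edge $f^w$ is included exactly when $M$ does not enter $w$. For the empty word, it is included when it lies in $M$.

By (b), for every $w$ of length less than $t$, some $e^{wi}$ is not used by $M$. By (a), if $M$ does not use $e^w$, then it uses no $e^{wi}$. Given $t$ perfect matchings, we may therefore choose $i_1,\dots,i_t$ successively so that the $j$-th matching does not use $e^{i_1\cdots i_j}$. None of them contains $e^{i_1\cdots i_t}$. Step 1 follows from the integer decomposition property.

*Step 2: some point of $tP(H)$ is at least $t/2$ on all these edges.* Start with $M^j$ in the root copy, where $j$ is uniform in $\{1,\dots,N\}$. Process the other copies by increasing length of $w$. If $e^w$ is in the current matching, replace it by the matching $M^j$ of $B^w$, for a new independent uniform $j$. Otherwise, add the edges $M^0\setminus\{f\}$ of $B^w$.

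The result is a random perfect matching of $H$. It contains each $e^w$ with $|w|=t$ with probability $(1-1/N)^t\ge1/2$. Multiplying its expectation by $t$ gives the required point. □

## 6 Integer decomposition property

It remains to show that the logarithmic error of Theorem 8 occurs in the presence of the integer decomposition property.

**Theorem 16** For all $s,t\geq1$, the polytope $P(G_{s,t})$ has the integer decomposition property.

*Proof* Define the *state* of a perfect matching $M$ at $v\in T$ as
$$\big(|M\cap F_v|,\ |M\cap U_v|,\ |M\cap\{r_v\}|\big).$$
Each entry is at most 1, and their sum is odd by (1). So the possible states are $\mathsf F=(1,0,0)$, $\mathsf U=(0,1,0)$, $\mathsf R=(0,0,1)$, and $\mathsf A=(1,1,1)$. State $\mathsf A$ occurs neither at a leaf nor at $\varepsilon$, since there $\delta(X_v)$ is the set of edges at a single vertex.

Fix an inner word $v$. Let $f,r,\sigma,c,u_0,r_0,u_1$ count the edges of $M$ in $F_v$, $\{r_v\}$, $\{\sigma_v\}$, $\{c_v\}$, $U_{v0}$, $\{r_{v0}\}$, $U_{v1}$, respectively. The states at $v,v0,v1$ are
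$$(f,\ u_0+c,\ r),\qquad(\sigma,\ u_0,\ r_0),\qquad(\sigma+c,\ u_1,\ r),\tag{4}$$
and $f+r_0+u_1=1$ by (2).

If $r_0=0$, then $\sigma+u_0=1$, hence $c=0$, and parity determines $r$. The triple (4) is then $\mathsf{FFF}$, $\mathsf{AUR}$, $\mathsf{RFA}$, or $\mathsf{UUU}$. If $r_0=1$, then $f=u_1=0$ and $\sigma=u_0$. The triple is then $\mathsf{UAF}$, $\mathsf{URF}$, or $\mathsf{RRR}$. Each of these seven triples determines all seven counts.

Let $z=\sum_M\lambda_M\chi^M$ be integer, with $\lambda\ge\mathbf0$ and $\sum_M\lambda_M=k\in\mathbb Z_{>0}$. The total weight of state $\mathsf A$ at $v$ is $(z(\delta(X_v))-k)/2$. This is an integer, since summing the degree equations over $X_v$ gives $z(\delta(X_v))\equiv k\pmod 2$. Subtracting it from $z(F_v)$, $z(U_v)$, and $z(r_v)$ shows that all four states have integer weights.

The triples at an inner word $v$ then have integer weights too:

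- $\mathsf{AUR}$, $\mathsf{UAF}$, and $\mathsf{RFA}$ have the weights of $\mathsf A$ at $v$, $v0$, and $v1$, respectively;
- $\mathsf{FFF}$ has the weight of $\mathsf F$ at $v$, and $\mathsf{UUU}$ has the weight of $\mathsf U$ at $v1$;
- $\mathsf{RRR}$ has the weight of $\mathsf R$ at $v$ minus that of $\mathsf{RFA}$;
- $\mathsf{URF}$ has the remaining weight.

Working from the root down, we can thus assign states to $k$ indices so that, at each word, every state and every triple occurs as many times as its weight.

For each index, select $\sigma_v$ and $c_v$ according to the triple at $v$. Select $\{o,\varepsilon\}$ according to the state at $\varepsilon$, and the edges $u_v,r_v$ of a leaf $v$ according to the state at $v$. By (4) and induction from the leaves, the selected edge set has the assigned states. By (1) and (2), it covers every vertex exactly once. Each edge $e$ is selected $z_e$ times, so these $k$ perfect matchings sum to $z$. □

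## Further questions

Lemma 7 rests on odd cut inequalities. The solid graphs are those whose perfect matching polytope is described by equations and nonnegativity alone [6], and our constructions do not settle their case. *Is the rounding error of solid graphs bounded by an absolute constant?*

Theorems 8 and 10 determine the worst-case order of $\rho$ for simple graphs of treewidth at most $w$, for each fixed $w\geq3$. *Does $\rho(G)=O(\log n)$ hold for all graphs?*
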